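\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gall}{G_{\mathrm{all}}}
\newcommand{\Gcom}{G_{\mathrm{com}}}
\newcommand{\Gind}{G_{\mathrm{ind}}}

\begin{document}
\title{Intrinsic Limits of Group-Wise Thresholding\\ under Equalized Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to enforce equalized odds is to compute one score without the sensitive attribute and to give each group its own cutoff. In this paper, we determine how much accuracy this architecture can lose when the score is designed optimally. Suppose there are $k$ groups, and the score and the cutoffs may share a random seed. We show that on every distribution, some such rule retains a fraction $\rho(k)\sim\sqrt{\pi/(2k)}$ of the optimal fair advantage over a coin flip. For every even $k$ this fraction equals $\big(2^k/\binom{k}{k/2}-1\big)/k$ and cannot be improved. The proof rests on a sharp inequality for the range of a randomly ordered sum. With two groups and independently randomized cutoffs, the exact fraction is $1/3$, and it is attained by Efron's nontransitive dice. We also characterize the worst-case fairness-accuracy tradeoff in terms of the total variation distances within the groups. Under a common score, fair accuracy is limited by all groups jointly, and not only by the hardest one.
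\end{abstract}

\section{Introduction}
Automated decisions in lending, hiring and medicine are often based on a risk score, and such decisions can have very different error rates across demographic groups. Equalized odds (EO) \cite{hardt} asks that all groups have the same true positive rate and the same false positive rate.

Classifiers for this constraint can be sorted by how they use the sensitive attribute: (1) \emph{Blind} classifiers do not use it at all. (2) \emph{Decoupled} classifiers \cite{dwork} use a separate model for each group. (3) \emph{Group-wise threshold rules} \cite{hardt} lie in between. One blind score ranks everybody, and the attribute only selects a cutoff. Thresholding is simple to deploy and performs very well empirically \cite{cruz}.

Zhong and Tandon \cite{zt} adapted Le Cam's method to bound the accuracy of any classifier under EO. Their bound is governed by the group in which the two classes are closest in total variation (TV) distance. They close by proposing it as a guide for designing group-wise thresholds. However, the bound examines each group separately, whereas a threshold rule must serve all groups with one ranking. This raises the question that we study: \emph{how much of the accuracy permitted by the group-wise TV distances can one score with group-wise cutoffs always deliver?}

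\noindent\textit{Overview of related work on thresholding and decoupling}: Hardt et al.\ \cite{hardt} showed that randomized thresholds are optimal under EO when they are applied to the Bayes score, which depends on the attribute. Woodworth et al.\ \cite{woodworth} showed that correcting a given predictor can be far from optimal. Dwork et al.\ \cite{dwork} and Wang et al.\ \cite{wang} compare blind and decoupled classifiers, and Hou and Zhang \cite{hou} study the statistical cost of blindness. Sharma et al.\ \cite{sharma} estimate the optimal tradeoff from soft labels. We know of no earlier worst-case guarantee for the best blind score followed by group-wise cutoffs.

The closest mathematical relatives come from other areas. Ball's plank theorem \cite{ball} implies that one randomized bit can keep a $1/k$ fraction of each of $k$ TV distances. Random access codes with shared randomness \cite{rac} encode $k$ bits into one with bias of order $1/\sqrt{k}$, which is the order of our guarantee. In both cases the message is a single bit, and a decoder may flip it. Here the message is an arbitrary real number, but every decoder must be monotone.

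\noindent\textbf{\textit{Main Contributions.}}
We prove that threshold rules with a common random seed reproduce the entire optimal fairness-accuracy curve, shrunk toward the coin flip by an explicit factor $\rho(k)$. The factor is exact for every even $k$, and exact up to a ratio $k/(k-1)$ for odd $k$. For two groups, the setting of \cite{zt}, we find the exact factor $1/3$ when the cutoffs are randomized independently of the score, as in \cite{hardt}.

We also determine the worst-case tradeoff as a function of the TV distances, the group sizes and the fairness budget. It is given by a convex program, up to absolute constants for both kinds of randomization. With a common seed and many comparable groups, the program is asymptotically exact.

\section{Preliminaries and Problem Statement}
Let $X\in\mathcal X$ be the features, $Y\in\{0,1\}$ the label, and $Z\in[k]=\{1,\dots,k\}$ the group, where $k\ge2$ and every pair $(y,z)$ has positive probability. A classifier is described by its acceptance probability $f(x,z)\in[0,1]$.

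\textit{Notation:} Our results involve the following quantities.
\begin{itemize}
\item $\alpha=\PP(Y=1)$ and $\beta_z=\PP(Z=z)$.
\item $P_y^z$ is the law of $X$ given $(Y,Z)=(y,z)$.
\item $t_z=d_{TV}(P_0^z,P_1^z)=\sup_A\,(P_1^z(A)-P_0^z(A))$.
\item $\mathrm{TPR}_z=\int f(\cdot,z)\,dP_1^z$ and $\mathrm{FPR}_z=\int f(\cdot,z)\,dP_0^z$.
\item $G(f)=2\,\mathrm{Acc}(f)-1$ is the \emph{gain} over a coin flip.
\end{itemize}

\begin{definition}(Approximate Equalized Odds)
A classifier meets the fairness budget $\epsilon$ if $|\mathrm{TPR}_z-\mathrm{TPR}_{z'}|\le\epsilon$ and $|\mathrm{FPR}_z-\mathrm{FPR}_{z'}|\le\epsilon$ for all $z,z'$.
\end{definition}

\begin{definition}(Threshold Rule)
A threshold rule consists of a score $S(x,\omega)\in\mathbb R$ and cutoffs $\theta_z(\omega')\in[-\infty,\infty]$, where the seeds $(\omega,\omega')$ are independent of $(X,Y,Z)$. It outputs $1$ if and only if $S(X,\omega)\ge\theta_Z(\omega')$. The rule has a \emph{common seed} if $\omega=\omega'$, and \emph{independent seeds} if $\omega$ and $\omega'$ are independent.
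\end{definition}

A rule with a common seed is a mixture of deterministic threshold rules, which is the notion of randomized classifier used in \cite{agarwal}. Independent seeds are a special case. They describe the randomized thresholds of \cite{hardt}, applied to a blind score.

\noindent\textbf{Problem Statement.}
Let $\Gall(\epsilon)$ be the supremum of the gain over all classifiers that meet the budget $\epsilon$. Let $\Gcom(\epsilon)$ and $\Gind(\epsilon)$ be the suprema over threshold rules with a common seed and with independent seeds, so that $\Gind\le\Gcom\le\Gall$. We ask how large these gaps can be.

If $\alpha=1/2$ and $\epsilon=0$, then $G(f)=\mathrm{TPR}_z-\mathrm{FPR}_z$ for every $z$. The bound of \cite{zt} then takes the form
\begin{equation}\label{eq:zt}
\Gall(0)\le\min_z t_z .
\end{equation}
Our guarantees hold for every $\alpha$, but they are most informative for balanced labels, where the coin flip is the natural baseline. All our hard distributions have $\alpha=1/2$.

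\section{Main Results and Discussion}
In this section, we first prove an inequality for randomly ordered sums. We use it to find the price of thresholding with a common seed. We then treat two groups with independent seeds, and finally the tradeoff in terms of TV distances. For real $s\ge1$, define
\begin{equation}\label{eq:rho}
\rho(s)=J(s)-\frac1s,\qquad J(s)=\int_0^{\pi/2}\cos^{s-1}\varphi\,d\varphi .
\end{equation}
The Wallis integral $J$ is decreasing, and $J(s)J(s+1)=\pi/(2s)$. Hence $\rho(s)\sim\sqrt{\pi/(2s)}$ and
\begin{equation}\label{eq:wallis}
\rho(s)\ge\sqrt{\pi/(2s)}-1/s>0 .
\end{equation}
For even $k$, Wallis' formula gives $k\rho(k)=2^k/\binom{k}{k/2}-1$.

For $w\in\mathbb R^k$ and an ordering $\sigma$ of $[k]$, write $W_j=w_{\sigma(1)}+\dots+w_{\sigma(j)}$, with $W_0=0$, and let $M_\sigma(w)=\max_{0\le j\le k}W_j$.

\begin{theorem}\label{thm:range}(Range of a Randomly Ordered Sum)
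Let $\sigma$ be uniformly random. For every $w\in\mathbb R^k$ and all $\lambda_z>0$ with $\sum_z\lambda_z=1$,
\begin{equation}\label{eq:range}
R(w):=2\,\E M_\sigma(w)-\sum_z w_z\ \ge\ \sum_z\rho(1/\lambda_z)\,|w_z| .
\end{equation}
\end{theorem}

Reversing $\sigma$ shows that $R(w)=\E[\max_jW_j-\min_jW_j]$. The expected range is therefore at least $\rho(k)\|w\|_1$. For even $k$, equality holds when half of the entries are $1$ and half are $-1$, by \eqref{eq:bridge} below. The proof combines an identity of Kac \cite{kac,spitzer} with the Fourier method that Haagerup used for the Khintchine inequality \cite{haagerup}.

\begin{proof}
We first recall the derivation of Kac's identity. Let $m_j=\max_{0\le i\le j}W_i$. If $W_j\le0$, then $m_j=m_{j-1}$. If $W_j>0$, then $m_j=W_1+m'$, where $m'=\max_{1\le i\le j}(W_i-W_1)$. By exchangeability, $(m',W_j)$ has the same law as $(m_{j-1},W_j)$. Therefore
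\[
\E m_j-\E m_{j-1}=\E[W_1\mathbf 1\{W_j>0\}]=\E W_j^+/j .
\]
Since $2W_j^+=|W_j|+W_j$ and $\E W_j=(j/k)\sum_zw_z$, summing over $j$ gives $R(w)=\sum_{j=1}^k\E|W_j|/j$.

Let $\delta_1,\dots,\delta_k$ be independent Bernoulli$(p)$ variables. Given that $j$ of them equal one, $\sum_z\delta_zw_z$ has the law of $W_j$. Moreover, $\int_0^1\binom kj p^{j-1}(1-p)^{k-j}dp=1/j$. Hence
\begin{equation}\label{eq:bern}
R(w)=\int_0^1\E\Big|\sum_z\delta_zw_z\Big|\,\frac{dp}{p}.
\end{equation}
Put $\psi_p(u)=1-p+pe^{iu}$. By independence and the weighted arithmetic-geometric mean inequality,
\begin{align*}
\E\cos\Big(u\sum_z\delta_zw_z\Big)&\le\prod_z|\psi_p(uw_z)|\\
&\le\sum_z\lambda_z|\psi_p(uw_z)|^{1/\lambda_z}.
\end{align*}
We insert $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}du$ into \eqref{eq:bern} and rescale $u$ in each term. All integrands are nonnegative, and we obtain $R(w)\ge\sum_z\lambda_z|w_z|\,I(1/\lambda_z)$, where
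\[
I(s)=\frac2\pi\int_0^1\!\!\int_0^\infty\big(1-|\psi_p(u)|^s\big)\frac{du}{u^2}\,\frac{dp}{p}.
\]

It remains to show that $I(s)=s\rho(s)$. We have $|\psi_p(2\tau)|^2=1-4p(1-p)\sin^2\tau$. Fold the $\tau$-integral onto $[0,\pi/2]$ using $\sum_{n\in\mathbb Z}(\tau+n\pi)^{-2}=1/\sin^2\tau$. Fold the $p$-integral onto $[0,1/2]$ using $p\leftrightarrow1-p$, and substitute $p=\sin^2(\varphi/2)$. With $y=\sin\varphi\sin\tau$, this gives
\[
I(s)=\frac2\pi\int_0^{\pi/2}\!\!\!\int_0^{\pi/2}\frac{1-(1-y^2)^{s/2}}{y^2}\,\sin\varphi\,d\varphi\,d\tau .
\]
This is an average over an octant of the unit sphere, on which $y$ is a Cartesian coordinate. By Archimedes' theorem, $y$ is uniform on $[0,1]$. Integrating by parts,
\begin{equation}\label{eq:I}
I(s)=\int_0^1\frac{1-(1-y^2)^{s/2}}{y^2}\,dy=sJ(s)-1 .
\end{equation}
The right side is $s\rho(s)$, as required.
\end{proof}

We now state our main result.

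\begin{theorem}\label{thm:main}(Price of Group-Wise Thresholding)

(a) Let $\lambda_z>0$ with $\sum_z\lambda_z=1$. For every classifier $f$, some threshold rule with a common seed has acceptance probability
\begin{equation}\label{eq:sim}
\tfrac12+\rho(1/\lambda_z)\big(f(x,z)-\tfrac12\big)\quad\text{for all }x,z .
\end{equation}
In particular, for every distribution and every $\epsilon\ge0$,
\begin{equation}\label{eq:main}
\Gcom\big(\rho(k)\epsilon\big)\ \ge\ \rho(k)\,\Gall(\epsilon).
\end{equation}

(b) Let $t\in(0,1]$. There is a distribution with $\alpha=1/2$, all $t_z=t$, and $\Gall(\epsilon)=t$ for all $\epsilon$, with the following property. If $k$ is even, then $\Gcom(\epsilon)=\rho(k)\,t$ for all $\epsilon$. If $k$ is odd, then $\Gcom(0)\le\rho(k-1)\,t$.
\end{theorem}

\begin{remark}
For even $k$, the worst-case value of $\Gcom(\epsilon)/\Gall(\epsilon)$ is thus exactly $\rho(k)$, for every budget. For odd $k$ and $\epsilon=0$, it lies between $\rho(k)$ and $\rho(k-1)$. These differ by a factor of at most $k/(k-1)$, because \eqref{eq:I} is increasing in $s$.
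\end{remark}

\begin{remark}
For even $k$, the distribution in (b) separates the three architectures. Decoupled classifiers attain the bound \eqref{eq:zt}, and threshold rules attain a fraction $\rho(k)$ of it. Blind classifiers gain nothing, since $Y$ is independent of $X$ in the construction below.
\end{remark}

\begin{proof}
(a) Let $\sigma$ be a uniformly random ordering of the groups, and let the cutoff of group $z$ be its position $\theta_z=\sigma^{-1}(z)$. Let $\mathcal K$ be the set of vectors $(\PP(S\ge\theta_z))_{z\in[k]}$ obtained from all conditional laws of $S\in\{0,\dots,k\}$ given $\sigma$. This set is convex and compact.

A score $S=j$ accepts exactly the first $j$ groups of $\sigma$. Optimizing $j$ separately for each $\sigma$ gives
\[
\max_{q\in\mathcal K}\langle w,q\rangle=\E M_\sigma(w)\qquad(w\in\mathbb R^k).
\]
For $\xi\in\{\pm1\}^k$, define $q^\xi_z=\frac12(1+\rho(1/\lambda_z)\xi_z)$. Theorem~\ref{thm:range} shows that $\langle w,q^\xi\rangle\le\E M_\sigma(w)$ for every $w$. Hence $q^\xi\in\mathcal K$ by the separation theorem.

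On input $x$, draw signs with $\PP(\xi_z=1)=f(x,z)$ for all $z\in[k]$, independently of $\sigma$. Then draw $S$ from a fixed conditional law that realizes $q^\xi$. This score does not use $Z$, and the rule satisfies \eqref{eq:sim}. When all $\lambda_z=1/k$, the gain and all rate differences are multiplied by $\rho(k)$, which proves \eqref{eq:main}.

(b) We use the following family of distributions. Let $X\in\{\pm1\}^k$ have a law that is invariant under $x\mapsto-x$. Let $Z\sim\beta$ be independent of $X$, and set
\begin{equation}\label{eq:family}
\PP(Y=1\mid X=x,Z=z)=\tfrac12(1+t_zx_z).
\end{equation}
Each group has balanced labels and TV distance $t_z$. For any classifier, $G(f)=\sum_z\beta_zd_z$, where
\[
d_z:=\mathrm{TPR}_z-\mathrm{FPR}_z=2t_z\,\E[X_zf(X,z)] .
\]
Consider a threshold rule, fix its seed, and order the groups by increasing cutoff. At every $x$, the accepted groups form an initial segment of this ordering. Averaging over $X$ and then over the seed, we get for every $w\in\mathbb R^k$
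\begin{equation}\label{eq:converse}
\sum_z\frac{w_zd_z}{t_z}\le2\max_\sigma\E M_\sigma(w_1X_1,\dots,w_kX_k).
\end{equation}

Now let $k=2n$, $\beta_z=1/k$ and $t_z=t$, and let $X$ be uniform on the sign vectors with sum zero. The classifier $f(x,z)=\mathbf 1\{x_z=1\}$ satisfies exact EO and has the largest possible gain $t$. For every $\sigma$, the partial sums of $X$ form a simple random walk bridge. As in \cite{gk}, the reflection principle gives
\begin{equation}\label{eq:bridge}
2\,\E M_\sigma(X)=2\sum_{h=1}^n\frac{\binom{2n}{n+h}}{\binom{2n}{n}}=\frac{4^n}{\binom{2n}{n}}-1=k\rho(k).
\end{equation}
By \eqref{eq:converse} with $w=(1,\dots,1)$, every threshold rule has gain at most $\rho(k)t$. Part (a) attains this value under exact EO.

For odd $k$, take the law of $X$ for $k-1$ groups and append $X_k=X_1$. Under exact EO all $d_z$ are equal, so \eqref{eq:converse} with $w=(1,\dots,1,0)$ proves the claim.
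\end{proof}

For two groups, a common seed retains one half of the gain. Our next result gives the exact fraction without it.

\begin{theorem}\label{thm:two}(Two Groups, Independent Seeds)
Let $k=2$. For every distribution and every $\epsilon\ge0$,
\[
\Gind(\epsilon/3)\ge\tfrac13\,\Gall(\epsilon).
\]
There is a distribution with $\Gall(0)=1$ and $\Gind(0)=1/3$.
\end{theorem}

\begin{remark}
Without a fairness constraint, randomization does not help, so $\Gind(1)=\Gcom(1)$. The drop from $1/2$ to $1/3$ is therefore caused by EO.
\end{remark}

\begin{remark}
On the hard distribution, the two scores and the two cutoffs constructed below are Efron's dice \cite{gardner}: each beats the next in a cycle with probability $2/3$. The classical optimality of $2/3$ for four independent variables \cite{usiskin} corresponds to operating points with $\mathrm{TPR}+\mathrm{FPR}=1$. Since EO allows any operating point, we give a direct proof.
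\end{remark}

\begin{proof}
Given $f$, let $S=5$ with probability $f(x,1)/2$, let $S=1$ with probability $(1-f(x,2))/2$, and let $S=3$ otherwise. Independently, let $(\theta_1,\theta_2)$ be $(4,2)$ with probability $2/3$ and $(0,6)$ otherwise. Group $z$ is then accepted with probability $(1+f(x,z))/3=\frac12+\frac13(f(x,z)-\frac12)$. This proves the first claim.

For the second claim, take the distribution of Theorem~\ref{thm:main}(b) with $k=2$ and $t=1$. Here $X$ takes two values $x_+,x_-$. In group $1$ the label is $1$ exactly at $x_+$, and in group $2$ exactly at $x_-$. Suppose that a rule with independent seeds has $\mathrm{FPR}=u$ and $\mathrm{TPR}=v$ in both groups, with $d=v-u>1/3$.

The points
\[
C(\theta)=\big(\PP(S(x_-)\ge\theta),\,\PP(S(x_+)\ge\theta)\big)
\]
form a chain in the coordinatewise order, and so does their closure $\mathcal C$. By independence, $(u,v)=\E C(\theta_1)$ and $(v,u)=\E C(\theta_2)$, so both points lie in the convex hull of $\mathcal C$. Move the first up and the second down to the boundary of the hull. This yields $A\le A'$ and $B\le B'$ in $\mathcal C$, and $a,b\in[0,1]$, with
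\begin{align*}
\bar A&=(1-a)A+aA', & \bar A_1&\le u, & \bar A_2&\ge v,\\
\bar B&=(1-b)B+bB', & \bar B_1&\ge v, & \bar B_2&\le u.
\end{align*}
Swapping the coordinates exchanges the roles of the two pairs, so we may assume $A\le B$. We cannot have $A'\le B$, since then $v\le\bar A_2\le\bar B_2\le u$. If $B'\le A'$, we replace $(B,B',b)$ by $(\bar B,(1,1),0)$. In all cases we arrive at $A\le B\le A'\le B'$.

Write $B=(q,p)$ and $r=A'_2$, so that $0\le p\le r\le1$. Then
\begin{align}
u&\ge aq, & v&\le(1-b)q+b,\label{eq:e1}\\
u&\ge(1-b)p+br, & v&\le(1-a)p+ar.\label{eq:e2}
\end{align}
Replacing $(u,v,p,q,r,a,b)$ by $(1-v,1-u,1-r,1-q,1-p,1-b,1-a)$ preserves this system and $d$. We may thus assume $a+b\ge1$.

By \eqref{eq:e2}, $d\le(a-b)(r-p)$. Hence $a>b+\frac13$ and $u\ge b(r-p)\ge bd/(a-b)$. By \eqref{eq:e1}, $d\le b-(a+b-1)u/a$, and in particular $b>\frac13$. Substituting the lower bound on $u$ gives
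\[
d\,(a^2+b^2-b)\le ab(a-b).
\]
Here $a^2+b^2-b=a(a-b)+b(a+b-1)>0$. Since $d>1/3$, it follows that $Q(a)<0$, where
\[
Q(x)=x^2+b^2-b-3bx(x-b).
\]
But $Q$ is concave because $b>\frac13$, while $Q(b+\frac13)=(b-\frac13)^2$ and $Q(1)=(2b-1)^2$. So $Q\ge0$ on $[b+\frac13,1]$, a contradiction.
\end{proof}

We finally return to the parameters of \cite{zt}. Fix the group sizes $\beta_z$ and the distances $t_z\in(0,1]$. Let $\Gcom^*(\epsilon)$ and $\Gind^*(\epsilon)$ be the infima of $\Gcom(\epsilon)$ and $\Gind(\epsilon)$ over all distributions with these parameters and $\alpha=1/2$.

\begin{theorem}\label{thm:tv}(Worst-Case Tradeoff)
Let $\Lambda(\epsilon)$ be the maximum of $\sum_z\beta_zd_z$ over $d\in\mathbb R^k$ subject to
\begin{equation}\label{eq:program}
\sum_z\Big(\frac{d_z}{t_z}\Big)^2\le\frac\pi2,\qquad\max_{z,z'}|d_z-d_{z'}|\le2\epsilon .
\end{equation}
For all $k$, $\beta$, $t$ and $\epsilon$,
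\[
\tfrac1{160}\,\Lambda(\epsilon)\le\Gind^*(\epsilon)\le\Gcom^*(\epsilon)\le1.6\,\Lambda(\epsilon).
\]
Furthermore, fix $\kappa\ge1$ and suppose that $\beta_z/\beta_{z'}\le\kappa$ and $t_z/t_{z'}\le\kappa$ for all $z,z'$. Then, as $k\to\infty$,
\[
\Gcom^*(\epsilon)=(1+o(1))\,\Lambda(\epsilon),
\]
uniformly in $\beta$, $t$ and $\epsilon$.
\end{theorem}

\begin{remark}
The two ends of the curve are
\begin{align*}
\Lambda(0)&=\sqrt{\pi/2}\,\Big(\sum\nolimits_zt_z^{-2}\Big)^{-1/2},\\
\Lambda(1)&=\sqrt{\pi/2}\,\Big(\sum\nolimits_z\beta_z^2t_z^2\Big)^{1/2}.
\end{align*}
The bound \eqref{eq:zt} is the reciprocal of the $\ell_\infty$ norm of $(1/t_z)_z$. For threshold rules, the $\ell_2$ norm takes its place. Under exact EO, every group therefore contributes to the worst-case loss, however small the group is.
\end{remark}

\begin{proof}
\emph{Step 1: the program.} Put $c=\sqrt{\pi/2}$. Adding a constant to $d$ preserves its differences, so the quadratic constraint is tight at every maximizer. Taking absolute values, we find a maximizer $d^*\ge0$. Set $w_z=d_z^*/t_z$, so that $\|w\|_2=c$.

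If $d_i^*>d_j^*$, then $d_i^*/(\beta_it_i^2)\le d_j^*/(\beta_jt_j^2)$. Otherwise, lowering $d^*_i$ by $\eta/\beta_i$ and raising $d^*_j$ by $\eta/\beta_j$, for small $\eta>0$, would give a maximizer with slack in the quadratic constraint. Hence all $w_z>0$. Under the ratio assumption we also get $w_i/w_j\le\kappa^4$, so $\delta:=\max_zw_z\le c\kappa^4/\sqrt k$.

Let $d$ satisfy the second constraint in \eqref{eq:program}, and let $\gamma\ge1$. We claim that
\begin{equation}\label{eq:half}
\sum_z\frac{w_zd_z}{t_z}\le\gamma c^2\ \Longrightarrow\ \sum_z\beta_zd_z\le\gamma\Lambda(\epsilon).
\end{equation}
Indeed, for $\gamma'>\gamma$, the quadratic in \eqref{eq:program} has a negative derivative along the segment from $d^*$ to $d/\gamma'$. A short step along it is feasible, so $d/\gamma'$ has objective at most $\Lambda(\epsilon)$. Now let $\gamma'\downarrow\gamma$.

\emph{Step 2: upper bounds.} We use the family \eqref{eq:family}. For a rule that meets the budget $\epsilon$, the numbers $d_z=\mathrm{TPR}_z-\mathrm{FPR}_z$ differ by at most $2\epsilon$. Let $b=w/c$, and write $bX=(b_zX_z)_z$.

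First let $X$ have independent uniform signs. L\'evy's maximal inequality gives $\E M_\sigma(bX)\le\E|\sum_zb_zX_z|\le1$. By \eqref{eq:converse}, we may apply \eqref{eq:half} with $\gamma=2/c<1.6$.

For the asymptotic bound, fix $\eta>0$, and take any sequence of admissible parameters and orderings with $k\to\infty$. Then $\max_zb_z\to0$. By the invariance principle for Lindeberg arrays \cite{prokhorov}, the pair $(M_\sigma(bX),\sum_zb_zX_z)$ converges in law to $(\max_{s\le1}\mathsf B_s,\mathsf B_1)$, where $\mathsf B$ is a Brownian motion. Doob's inequality gives $\E M_\sigma(bX)^2\le4$, and so uniform integrability.

Now condition $X$ on the symmetric event $|\sum_zb_zX_z|\le\eta$. For this new law,
\[
\E M_\sigma(bX)\to\E\Big[\max_{s\le1}\mathsf B_s\ \Big|\ |\mathsf B_1|\le\eta\Big]\le\frac c2+\eta .
\]
The inequality holds because the bridge $\mathsf B_s-s\mathsf B_1$ is independent of $\mathsf B_1$ and has expected maximum $\int_0^\infty e^{-2x^2}dx=c/2$. The sequence was arbitrary and $c>1$, so \eqref{eq:converse} and \eqref{eq:half} apply with $\gamma=1+2\eta$ for all large $k$.

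\emph{Step 3: centering the error rates.} Suppose a threshold rule has $\mathrm{TPR}_z-\mathrm{FPR}_z=g_z>0$ and $\mathrm{TPR}_z+\mathrm{FPR}_z-1=e_z$. Let
\begin{equation}\label{eq:center}
0\le d_z\le g_z/(1+|e_z|).
\end{equation}
Keep the cutoff of group $z$ with probability $p=d_z/g_z$, and otherwise replace it by $-\infty$ or $+\infty$. Since $p|e_z|\le1-p$, the two infinite values can be mixed so that $\mathrm{TPR}_z=(1+d_z)/2$ and $\mathrm{FPR}_z=(1-d_z)/2$.

The new rule has gain $\sum_z\beta_zd_z$, whatever the base rates are, and it meets the budget $\frac12\max|d_z-d_{z'}|$. Independent seeds remain independent. It thus suffices to verify \eqref{eq:center} for a suitable fraction of $d^*$. Below, $\nu_z=P_1^z-P_0^z$ and $\nu_z(h)=\int h\,d\nu_z$. We write $\nu_z=\chi_z|\nu_z|$ with $\chi_z(x)\in\{\pm1\}$, where $|\nu_z|$ has total mass $2t_z$.

\emph{Step 4: a common seed.} Apply Theorem~\ref{thm:main}(a) with $f(x,z)=\mathbf 1\{\chi_z(x)=1\}$ and $\lambda_z=b_z^2$. Writing $a_z=\rho(1/\lambda_z)$, we get $g_z=a_zt_z$ and $|e_z|\le a_z$. By \eqref{eq:wallis}, $a_z\ge w_z-w_z^2$. If $\delta<1/2$, this implies $a_z/(1+a_z)\ge(1-2\delta)w_z$. So \eqref{eq:center} holds for $d=(1-2\delta)d^*$, which proves the asymptotic lower bound.

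\emph{Step 5: independent seeds.} We serve the groups in stages, by a sign-flipping comparison in the spirit of \cite{nazarov}. For a nonempty set $A$ of groups, let $s^2=\sum_{z\in A}b_z^2$. With independent uniform signs $\xi_z$, put
\[
h(x)=\operatorname{clip}\Big(\frac1{2s}\sum_{z\in A}\xi_zb_z\chi_z(x)\Big),
\]
where $\operatorname{clip}$ truncates to $[-1,1]$.

Fix $z\in A$ and let $r=b_z/(2s)$. Let $T(x)$ be the argument of $\operatorname{clip}$ without its $z$th term, and let $h^\pm$ correspond to $\xi_z=\pm1$. With $U$ uniform on $[-1,1]$,
\begin{align*}
\nu_z(h^+)-\nu_z(h^-)&=2r\int\PP_U(|T+rU|<1)\,d|\nu_z|\\
&=:4rt_zV .
\end{align*}
The variable $V\in[0,1]$ depends only on the other signs. For each $x$ we have $\E(T(x)+rU)^2\le1/4$. Hence $\E(1-V)\le1/4$ and $\PP(V\ge1/2)\ge1/2$. When $V\ge1/2$, at least one of the two values of $\xi_z$ gives
\begin{equation}\label{eq:served}
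|\nu_z(h)|\ge b_zt_z/(2s).
\end{equation}
Thus \eqref{eq:served} holds with probability at least $1/4$. For some choice of signs, the groups that satisfy it have $\sum b_z^2\ge s^2/4$.

Start with $A=[k]$, remove these groups, and repeat until none is left. We obtain functions $h_0,h_1,\dots$ and numbers $s_j\le(3/4)^{j/2}$, so $L=\sum_js_j<7.5$. The score selects stage $j$ with probability $s_j/L$. It then takes each of the values $3j$ and $3j+2$ with probability $(1+h_j(x))/4$, and the value $3j+1$ otherwise.

The stage does not depend on $x$, and $\nu_z(1)=0$. The cutoffs $3j+2$ and $3j+1$ therefore give
\[
\mathrm{TPR}_z-\mathrm{FPR}_z=\pm\, s_j\nu_z(h_j)/(4L),
\]
respectively. If group $z$ was removed at stage $j$, then by \eqref{eq:served} one of them has $g_z\ge b_zt_z/60=d_z^*/(60c)$. Since $|e_z|\le1$ and $120c<160$, condition \eqref{eq:center} holds for $d=d^*/160$.
\end{proof}

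\section{Numerical Examples}
In this section, we evaluate our formulas on the hard distributions. Table~\ref{tab:rho} uses the distribution of Theorem~\ref{thm:main}(b) with $t=0.8$. For every $k$, the bound \eqref{eq:zt} permits accuracy $0.9$, and a decoupled classifier attains it under exact EO. With ten groups, no threshold rule exceeds $0.623$.

\begin{table}[t]
\centering
\caption{Retained fraction of the gain, and best accuracy of a threshold rule on the hard distribution with $t=0.8$.}
\label{tab:rho}
\begin{tabular}{c|cccccc}
$k$ & 2 & 4 & 6 & 10 & 20 & 100\\ \hline
$\rho(k)$ & 0.500 & 0.417 & 0.367 & 0.306 & 0.234 & 0.116\\
Accuracy & 0.700 & 0.667 & 0.647 & 0.623 & 0.594 & 0.546
\end{tabular}
\end{table}

To see the role of the budget, take $k$ groups of equal size, half with $t_z=0.3$ and half with $t_z=0.9$. The curve $\Lambda$ rises from about $0.50/\sqrt k$ at $\epsilon=0$ to about $0.84/\sqrt k$, and it is constant beyond $\epsilon\approx0.67/\sqrt k$. In contrast, the right side of \eqref{eq:zt} is $0.3$ for every $k$.

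These are worst-case values, which arise when the groups have the same feature distribution but need different rankings. At the other extreme, if $X$ determines $Z$, threshold rules lose nothing.

\section{Conclusion}
We determined how much fair accuracy is guaranteed by one blind score with group-wise cutoffs. With a common seed, the retained fraction of the gain is at least $\rho(k)\sim\sqrt{\pi/(2k)}$, and this is exact for even $k$. With two groups and independent seeds, the exact fraction is $1/3$. Under exact EO, the worst-case gain has order $(\sum_zt_z^{-2})^{-1/2}$ rather than $\min_zt_z$. Two constants remain undetermined. For odd $k$, we expect the exact fraction with a common seed to be $\rho(k-1)$, but we have proved only that it lies in $[\rho(k),\rho(k-1)]$. For independent seeds and $k\ge3$, we have found the order of the worst-case gain but not its leading constant.

\end{document}
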